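# Minimax Estimation of the Sobolev Discrepancy on Lipschitz Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mroueh (2018) showed that the squared Sobolev discrepancy on a Lipschitz domain can be approximated from samples, up to a statistical error and the approximation error of a finite dimensional kernel. This note determines the smallest possible total error. For $s$-Hölder densities bounded away from zero, for every $s>0$ and every bounded Lipschitz domain in $\mathbb R^d$, the minimax risk from $N$ samples is of order $N^{-4s/(4s+d)}+\mathcal B_N$. Here $\mathcal B_N$ is given by an explicit formula in the torsion function $\tau$ of the domain. The rate $N^{-1/2}$ is attainable exactly when $s\ge d/4$ and $\nabla\tau\in L^4$. In every dimension $d\ge3$ there are domains on which it fails for all $s$. On every Lipschitz domain $\mathcal B_N=O(N^{-(s+1)/(2s+3)})$, and for $d\ge3$ this exponent is best possible.

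## 1 Sobolev Discrepancy and Its Approximation from Samples

Throughout, $\mathcal X\subset\mathbb R^d$ is a bounded connected open set with Lipschitz boundary, scaled to have volume one. The probability measures $\nu_p,\nu_q$ on $\mathcal X$ have densities $p,q$ bounded above and away from zero.

**Definition 1 (Sobolev Discrepancy [1, 2]).**
$$\mathcal S(\nu_p,\nu_q)=\sup\Big\{\int f\,(p-q):\ f\in W_0^{1,2}(\mathcal X),\ \int|\nabla f|^2q\le1\Big\}.$$

Write $\mathcal A_q=-\operatorname{div}(q\nabla\,\cdot\,)$, with zero boundary values, and call $u_{p,q}=\mathcal A_q^{-1}(p-q)$ the witness function. Completing the square gives the unconstrained form of [1, Lemma 1]: for all $u\in W_0^{1,2}$,
$$\mathcal S^2(\nu_p,\nu_q)=L_{p,q}(u)+\int|\nabla u-\nabla u_{p,q}|^2q,\qquad L_{p,q}(u)=2\int u\,(p-q)-\int|\nabla u|^2q.\tag{1}$$

Mroueh [1] maximizes the empirical version of $L_{p,q}$ over a finite dimensional reproducing kernel Hilbert space $\mathcal H$, with a ridge penalty $\lambda$. For $N$ samples from each measure, the concluding bound stated there is
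$$|\mathcal S^2-\hat{\mathcal S}^2_{\mathcal H,\lambda}|\le C\Big(\frac1N+A(\lambda)\Big)+\inf_{u\in\mathcal H}\int|\nabla u-\nabla u_{p,q}|^2q,\tag{2}$$
where $A(\lambda)\to0$ as $\lambda\to0$. The dependence of $C$ on $\mathcal H$ is not specified, so (2) gives no rate for the total error. We ask for the best total error that any estimator can achieve.

**Definition 2 (Minimax Risk).** Fix $s>0$, $0<a<1<b$ and $\Lambda>1$, and put $m=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $m$ and the $(s-m)$-Hölder seminorms of those of order $m$. Let $\mathcal P$ be the set of probability densities on $\mathcal X$ with values in $[a,b]$ that extend to $\mathbb R^d$ with $C^s$ norm at most $\Lambda$. Set
$$\mathcal R_N=\inf_{\hat T}\ \sup_{p,q\in\mathcal P}\mathbb E\,|\hat T-\mathcal S^2(\nu_p,\nu_q)|,$$
where $\hat T$ ranges over all estimators based on independent samples of size $N$ from $\nu_p$ and $\nu_q$.

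The constants $c,C$ and those implicit in $\asymp$ depend only on $\mathcal X,s,a,b,\Lambda$.

Kernel discrepancies with gradient constraints were developed further in [3, 4], and [5] gives rates for a related kernel estimator of the Wasserstein natural gradient. Minimax rates for quadratic Fourier functionals, which include Sobolev norms with no unknown weight, are given in [6].

For smooth integral functionals of a density, the classical rate is $N^{-4s/(4s+d)}+N^{-1/2}$; see [7, 8, 9] and the general theory in [10]. The closest result to ours is due to Chaubet and Divol [11]. They obtain this rate for a general class of regular functionals on manifolds without boundary, including eigenvalues of weighted Laplacians for $s\ge2$. Their framework requires a Hölder continuous influence function and does not cover densities bounded below on a domain. They ask whether debiasing can be extended to handle boundary effects.

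The influence function of $\mathcal S^2$ contains $|\nabla u_{p,q}|^2$, which on a Lipschitz domain need not be square integrable. The classical rate can then fail, and Theorem 1 gives the correct rate on each domain. Related effects in other models appear in [12], for pointwise density estimation on singular domains, and in [13], for linear functionals in the Darcy inverse problem.

## 2 Sobolev Discrepancy and the Torsion Function

### 2.1 Regularity of the Witness Function

By Jerison and Kenig [14, Theorem 0.5], there is $r_*>3$ such that
$$\Delta:W_0^{1,\rho}(\mathcal X)\to W^{-1,\rho}(\mathcal X)\ \text{ is an isomorphism for }2\le\rho\le r_*.\tag{3}$$
One can take $r_*>4$ if $d\le2$ or if $\partial\mathcal X$ is $C^1$ (the case $d=1$ is elementary). We fix $r\in(3,4)$ with $r\le r_*$.

**Proposition 1.** *For $2\le\rho\le r_*$ and $q\in\mathcal P$, we have $\|\nabla\mathcal A_q^{-1}F\|_\rho\le C_\rho\|F\|_{W^{-1,\rho}}$.*

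Let $\tau\in W_0^{1,2}(\mathcal X)$ be the torsion function, defined by $-\Delta\tau=1$. Put
$$\delta(x)=\operatorname{dist}(x,\partial\mathcal X),\qquad w=(\tau/\delta)^2.$$
The single weight $w$ dominates the kinetic energy densities of all witness functions.

**Proposition 2.** *Let $d\ge3$, $q\in\mathcal P$, $|f|\le1$ and $u=\mathcal A_q^{-1}f$. Then $|u|\le C\tau$ and $|\nabla u|^2\le Cw$.*

Proposition 1 is known in greater generality [15], and Proposition 2 is in the spirit of Ancona's comparison of Green functions [16]. We include direct proofs because we need constants that are uniform over $\mathcal P$.

### 2.2 The Boundary Rate

**Definition 3 (Boundary Rate).**
$$\mathcal B_N=\sup\Big\{\int_{\mathcal X}\phi\,w:\ 0\le\phi\le\delta^s,\ \int_{\mathcal X}\phi^2\le\frac1N\Big\}.\tag{4}$$

This is a modulus of continuity in the sense of Donoho and Liu [17], with a pointwise constraint in place of the smoothness constraint. It is finite by Hardy's inequality. Rescaling $\phi$ and using monotone convergence shows that
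$$\sqrt N\,\mathcal B_N\ \text{ increases to }\ \|w\|_2\in(0,\infty].\tag{5}$$
In particular $\mathcal B_N\ge cN^{-1/2}$. If $d\le2$, then $w\in L^2$ by (3) and Hardy's inequality, so $\mathcal B_N\asymp N^{-1/2}$.

## 3 Debiased Sobolev Discrepancy

### 3.1 Expansion around a Pilot

As in [8, 9, 11], we expand the functional to third order. Fix $p_0,q_0\in\mathcal P$ and put $u_0=u_{p_0,q_0}$ and $g=\nabla u_0$. For a vector field $F$ and a pair of bounded functions $y=(\psi_y,\phi_y)$, define
$$\Gamma F=\nabla\mathcal A_{q_0}^{-1}(-\operatorname{div}F),\qquad Vy=\nabla\mathcal A_{q_0}^{-1}(\psi_y-\phi_y)-\Gamma(\phi_y\,g).$$
Thus $Vy$ is the first order change of the optimal velocity field when $(p_0,q_0)$ is perturbed by $y$. Proposition 1 gives $\|g\|_r\le C$ and $\|Vy\|_r\le C\|y\|_\infty$.

**Lemma 1.** *Let $p,q\in\mathcal P$ and $z=(p-p_0,q-q_0)$. Then*
$$\Big|\mathcal S^2(\nu_p,\nu_q)-L_{p,q}(u_0)-\int q_0|Vz|^2+\int\phi_z|Vz|^2\Big|\le C\|z\|_\infty^4.$$

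### 3.2 Regularizing the Kinetic Energy

The linear term $L_{p,q}(u_0)$ contains $\int|g|^2q$, whose empirical version may have infinite variance. We replace $|g|^2$ by a function that moves its mass away from the singular parts of the boundary.

**Proposition 3.** *For large $N$ there is $h_N\in L^2(\mathcal X)$, constructed from $u_0$, such that*
$$N^{-1/2}\|h_N\|_2+\sup_{q\in\mathcal P}\Big|\int(|g|^2-h_N)\,q\Big|\le C\mathcal B_N.$$

The quadratic term is split according to the size of $g$. For $k\ge0$, let $V_k$ be the map $V$ with $g$ replaced by $g\,1_{\{|g|\le2^k\}}$, and let $V_{-1}=0$. Define
$$T_k(y,y')=\int q_0\,(V_ky\cdot V_ky'-V_{k-1}y\cdot V_{k-1}y'),\qquad T(y_1,y_2,y_3)=\int\phi_{y_1}\,Vy_2\cdot Vy_3.$$
The two nonlinear terms of Lemma 1 are $\sum_{k\ge0}T_k(z,z)$ and $T(z,z,z)$.

**Lemma 2.** *The symmetric forms $T_k$ satisfy*
$$|T_k(y,y')|\le C2^{-(r-2)k}\|y\|_\infty\|y'\|_\infty,\qquad|T_k(y,y')|\le C2^{(2-r/2)k}\|y\|_2\|y'\|_\infty.$$
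*For each $i\in\{1,2,3\}$,*
$$|T(y_1,y_2,y_3)|\le C\|y_i\|_{r/(r-2)}\prod_{l\ne i}\|y_l\|_\infty.$$

## 4 Empirical Debiased Sobolev Discrepancy and Minimax Bounds

We use piecewise polynomial features. Let $Q$ be a dyadic cube of side $\ell_Q=2^{-j}\le1$ that meets $\mathcal X$. Since $\mathcal X$ is Lipschitz, we can fix a ball $B_Q$ of radius $c\ell_Q$, within distance $\ell_Q$ of $Q$, whose double lies in $\mathcal X$. Let $\pi_Q$ be the $L^2(B_Q)$ projection onto polynomials of degree less than $\lceil s\rceil$, and set $K_jf=\pi_Qf$ on $Q\cap\mathcal X$. The operator $K_j$ has finite rank and also acts on measures. It is bounded on $L^\infty$ uniformly in $j$, and Taylor's formula gives $\|K_jf-f\|_\infty\le C2^{-js}$ for $f\in\mathcal P$.

For large $N$, set
$$\sigma=\min(s,d/4),\qquad\theta=\frac{4\sigma}{4\sigma+d},\qquad2^{j_0}\asymp\Big(\frac N{\log N}\Big)^{1/(2\sigma+d)},\qquad2^J=N^{4/(3\sigma+d)}.$$
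Split each sample into four blocks of size $\lfloor N/4\rfloor$, with empirical measures $\hat\nu_p^i,\hat\nu_q^i$ for $i=0,1,2,3$. Fix a finite subset of $\mathcal P$ that is an $N^{-1}$-net in the sup norm. The pilots $p_0,q_0$ are its elements closest in that norm to $K_{j_0}\hat\nu_p^0$ and $K_{j_0}\hat\nu_q^0$.

Put $D_{j_0}=K_{j_0}$ and $D_j=K_j-K_{j-1}$ for $j>j_0$, and let
$$\hat z_j^i=\big(D_j(\hat\nu_p^i-p_0),\,D_j(\hat\nu_q^i-q_0)\big),\qquad i=1,2,3.$$
For $k\ge0$ and $j,j'\ge j_0$, with $m=\min(j,j')$, define
$$\beta_{kjj'}=2^{-(r-2)k-\sigma(j+j')},\qquad\epsilon_{kjj'}=2^{(2-r/2)k}\big(N^{-1/2}2^{-\sigma m}+N^{-1}2^{md/2}\big).$$
Up to constants, these bound the cost of omitting and of estimating one quadratic term.

**Definition 4 (Empirical Debiased Sobolev Discrepancy).** With all levels $j,j',j_1,j_2,j_3$ at least $j_0$, form the finite sums
$$\hat I_2=\sum_{\epsilon_{kjj'}\le\beta_{kjj'}}T_k(\hat z_j^1,\hat z_{j'}^2),\qquad\hat I_3=\sum_{j_1+j_2+j_3\le J}T(\hat z_{j_1}^1,\hat z_{j_2}^2,\hat z_{j_3}^3).$$
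The estimator $\hat{\mathcal S}_N^2$ is
$$2\int u_0\,d(\hat\nu_p^1-\hat\nu_q^1)-\int h_N\,d\hat\nu_q^1+\hat I_2-\hat I_3,$$
clipped to the bounded interval $[0,\sup_{p,q\in\mathcal P}\mathcal S^2(\nu_p,\nu_q)]$.

The idea of keeping only selected combinations of resolutions in a cubic term comes from [9, 10].

### 4.1 Convergence Analysis

The inequality $r>3$ is enough to estimate the nonlinear terms at the classical rate on every Lipschitz domain.

**Lemma 3.** *Condition on block $0$ and suppose that $\|z\|_\infty\le C2^{-\sigma j_0}$. Then*
$$\mathbb E\Big|\hat I_2-\int q_0|Vz|^2\Big|+\mathbb E\Big|\hat I_3-\int\phi_z|Vz|^2\Big|\le CN^{-\theta}.$$

The geometry therefore affects the rate only through the linear term, and the loss it causes there is unavoidable.

**Theorem 1 (Minimax Rate).** *For every $d\ge1$, every bounded Lipschitz domain $\mathcal X\subset\mathbb R^d$, every $s>0$ and all sufficiently large $N$,*
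$$c\big(N^{-\frac{4s}{4s+d}}+\mathcal B_N\big)\le\mathcal R_N\le\sup_{p,q\in\mathcal P}\mathbb E\,|\hat{\mathcal S}_N^2-\mathcal S^2(\nu_p,\nu_q)|\le C\big(N^{-\frac{4s}{4s+d}}+\mathcal B_N\big).$$

**Corollary 1.**

1. *If $\nabla\tau\in L^4$, then $\mathcal R_N\asymp N^{-4s/(4s+d)}+N^{-1/2}$. This covers $d\le2$, $C^1$ domains and convex domains. In general, $\mathcal R_N=O(N^{-1/2})$ if and only if $s\ge d/4$ and $\nabla\tau\in L^4$.*
2. *On every Lipschitz domain, $\mathcal R_N\le C\big(N^{-4s/(4s+d)}+N^{-(s+1)/(2s+3)}\big)$.*
3. *For each $d\ge3$ and $\kappa\in(0,1/4]$ there is a Lipschitz domain on which, for all $s>0$,*
$$\mathcal R_N\asymp N^{-\frac{4s}{4s+d}}+\begin{cases}N^{-\frac{s+1+2\kappa}{2s+3}},&\kappa<1/4,\\[2pt] \sqrt{(\log N)/N},&\kappa=1/4.\end{cases}$$

Letting $\kappa\to0$ shows that for $d\ge3$ the worst case exponent over Lipschitz domains is exactly $\min\{\frac{4s}{4s+d},\frac{s+1}{2s+3}\}$. For $d=3$, the domain in part 3 is a ball with a thin cone removed.

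**Remark 1.** The lower bounds apply to the estimator in (2) for every choice of $\mathcal H$ and $\lambda$, including data dependent choices. Some regularity assumption on the densities is necessary: under $a\le p,q\le b$ alone, the minimax risk does not tend to zero (Appendix D, Step 3).

**Remark 2.** The estimator uses $\mathcal X,s,a,b,\Lambda$ and solves Dirichlet problems with the pilot coefficient $q_0$. We make no claim about adaptation or computational cost.

## A Proofs: Witness Function

Functions with zero boundary values are extended by zero. We use Hardy's inequality $\|v/\delta\|_\rho\le C_\rho\|\nabla v\|_\rho$ for $v\in W_0^{1,\rho}$, $1<\rho<\infty$, and three classical facts about Lipschitz domains. For (F1) and (F2) see [18, Chapter 8]. Fact (F3) is the Carleson estimate combined with Harnack's inequality [19, Chapter 11].

**(F1)** If $q\in\mathcal P$ and $|f|\le1$, then $u=\mathcal A_q^{-1}f$ is continuous, $C^1$ inside $\mathcal X$, and bounded by $C$. It satisfies the interior gradient estimate and Caccioppoli's inequality:
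$$|\nabla u(x)|\le C\Big(\delta(x)^{-1}\sup_{B(x,\delta(x)/2)}|u|+\delta(x)\Big),\qquad\|\nabla u\|_{L^2(B(x,R))}\le CR^{d/2-1}\Big(\sup_{B(x,2R)}|u|+R^2\Big).$$

**(F2)** There is $\alpha>0$ with the following property. Let $\zeta\in\partial\mathcal X$, $R\le\operatorname{diam}\mathcal X$ and $U=\mathcal X\cap B(\zeta,R)$. If $v\in W^{1,2}(U)$ vanishes continuously on $\partial\mathcal X\cap B(\zeta,R)$ and $|\Delta v|\le M$ in $U$, then
$$|v(y)|\le C(|y-\zeta|/R)^\alpha\big(\sup_U|v|+MR^2\big)\quad\text{for }y\in U.$$

**(F3)** There are $R_*>0$ and $A_*\ge2$ with the following property. Let $\zeta\in\partial\mathcal X$ and $R\le R_*$. Let $h\ge0$ be harmonic in $\mathcal X\cap B(\zeta,A_*R)$ and vanish continuously on $\partial\mathcal X\cap B(\zeta,A_*R)$. Then $h(y)\le C_\eta h(x)$ for all $x,y\in\mathcal X\cap B(\zeta,R)$ with $\delta(x)\ge\eta R$.

*Proof of Proposition 1.* Given a small $\eta>0$, mollify the extension of $q$. This gives $\tilde q\ge a/2$ with $|q/\tilde q-1|\le\eta$ and $|\nabla\tilde q|\le C_\eta$ on $\mathcal X$. If $v=\mathcal A_q^{-1}F$, then
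$$-\operatorname{div}\big((q/\tilde q)\nabla(\tilde qv)\big)=F-\operatorname{div}\big((q/\tilde q)\,v\,\nabla\tilde q\big).$$
For small $\eta$, (3) and a Neumann series show that $\mathcal A_{q/\tilde q}:W_0^{1,\rho}\to W^{-1,\rho}$ has a uniformly bounded inverse. By uniqueness in $W_0^{1,2}$,
$$\|\nabla v\|_\rho\le C_\rho(\|F\|_{W^{-1,\rho}}+\|v\|_\rho)$$
whenever the right side is finite. Start from the energy estimate at exponent $2$. Sobolev embedding lets us decrease the reciprocal of the exponent by up to $1/(2d)$ at each step, so finitely many steps give the claim. ∎

Let $G$ be the Dirichlet Green function of $-\Delta$ on $\mathcal X$.

**Lemma 4.** *Let $d\ge3$, $A\ge1$ and $x,y\in\mathcal X$.*

*(a) $\tau(x)\ge\delta(x)^2/(2d)$.*

*(b) If $|y-x|\le A\delta(x)$, then $\tau(y)\le C_A\tau(x)$.*

*(c) If $R=|x-y|>0$ and $\varepsilon\ge0$, then*
$$G(x,y)\Big(\sup_{B(x,AR)}\tau+\varepsilon+R^2\Big)\le C_AR^{2-d}(\tau(x)+\varepsilon).$$

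*Proof.* (a) Compare $\tau$ with the torsion function of $B(x,\delta(x))$.

(b) Let $\zeta$ be a boundary point nearest to $x$, and let $R=(A+2)\delta(x)$. If $R>R_*$, use (a) and the boundedness of $\tau$. Otherwise let $\tau'$ be the torsion function of $\mathcal X\cap B(\zeta,A_*R)$. Then $0\le\tau'\le\min(\tau,CR^2)$, and (F3) applies to $\tau-\tau'$. Hence $\tau(y)\le C_A\tau(x)+CR^2$, and (a) absorbs the last term.

(c) We first find $y'\in\mathcal X$ such that
$$|y'-y|\le R/2,\qquad\delta(y')\ge2c_0R,\qquad G(x,y)\le CG(x,y'),$$
for a constant $c_0\in(0,1/2)$. Let $\rho=cR$, with $c$ so small that $\rho\le R_*$ and $(A_*+1)\rho\le R/2$. If $\delta(y)\ge\rho$, take $y'=y$. Otherwise let $\zeta$ be a boundary point nearest to $y$, and choose $y'\in\mathcal X\cap B(\zeta,\rho)$ with $\delta(y')\ge c\rho$. Since $x\notin B(\zeta,A_*\rho)$, (F3) applies to $G(x,\cdot)$.

On the sphere $\partial B(y',c_0R)$ we have $G(\cdot,y')\le CR^{2-d}$, and also $\tau\ge c\tau(y')$ by (b). The function $\tau+\varepsilon$ is superharmonic. The maximum principle outside this ball gives
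$$G(x,y')(\tau(y')+\varepsilon)\le CR^{2-d}(\tau(x)+\varepsilon).$$
Finally, $\sup_{B(x,AR)}\tau+R^2\le C_A\tau(y')$ by (a) and (b). ∎

*Proof of Proposition 2.* For $\varepsilon>0$ put $M_\varepsilon=\sup|u|/(\tau+\varepsilon)$, which is finite. Freezing the coefficient at $x\in\mathcal X$ gives
$$q(x)u(x)=\int G(x,y)f(y)\,dy+\int(q(x)-q(y))\,\nabla_yG(x,y)\cdot\nabla u(y)\,dy.\tag{6}$$
To justify (6), test the equation with the Green potential of a radial mollifier centered at $x$. This potential equals $G(x,\cdot)$ outside the support of the mollifier, and $\nabla u$ is bounded near $x$, so we may pass to the limit.

Let $U_R=\{y\in\mathcal X:R<|y-x|\le2R\}$. Apply Cauchy–Schwarz, then Caccioppoli's inequality to $u$ and to the harmonic function $G(x,\cdot)$, and then Lemma 4(c):
$$\begin{aligned}\int_{U_R}|\nabla_yG||\nabla u|&\le CR^{d-2}\sup_{R/2\le|y-x|\le4R}G(x,y)\,\Big(\sup_{B(x,4R)}|u|+R^2\Big)\\&\le C\big(1+\min(M_\varepsilon,R^{-2})\big)(\tau(x)+\varepsilon).\end{aligned}$$
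The two entries of the minimum come from $|u|\le M_\varepsilon(\tau+\varepsilon)$ and from $|u|\le C$.

The first integral in (6) is at most $\tau(x)$ in absolute value, and $|q(x)-q(y)|\le CR^{\min(s,1)}$ on $U_R$. Sum over dyadic $R\le\operatorname{diam}\mathcal X$, separating $R\le R_0$ from $R>R_0$, and take the supremum over $x$. For every $R_0\in(0,1)$ we obtain
$$M_\varepsilon\le CR_0^{\min(s,1)}M_\varepsilon+CR_0^{-2}.$$
A small fixed $R_0$ gives $M_\varepsilon\le C$. Letting $\varepsilon\to0$ yields $|u|\le C\tau$. The gradient bound follows from (F1) and Lemma 4(a),(b). ∎

## B Proofs: Debiased Sobolev Discrepancy

By the definition of $\Gamma$,
$$\int q_0\,\Gamma F\cdot\nabla v=\int F\cdot\nabla v\qquad\text{for all }v\in W_0^{1,2}.\tag{7}$$
The fields $Vy$ and $V_ky$ are gradients of functions in $W_0^{1,2}$, so they may be used as $\nabla v$ in (7).

*Proof of Lemma 1.* Let $v=u_{p,q}-u_0$ and $\phi=\phi_z$. Then $\mathcal A_qv=\psi_z-\phi+\operatorname{div}(\phi g)$, so
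$$Vz=\Gamma(q\nabla v)=\nabla v+\Gamma(\phi\nabla v).$$
Use (7) and substitute $\nabla v=Vz-\Gamma(\phi\nabla v)$ twice:
$$\begin{aligned}\int q|\nabla v|^2=\int q_0\,Vz\cdot\nabla v&=\int q_0|Vz|^2-\int\phi\,Vz\cdot\nabla v\\&=\int q_0|Vz|^2-\int\phi|Vz|^2+\int\phi\,Vz\cdot\Gamma(\phi\nabla v).\end{aligned}$$
The first equality gives $\|\nabla v\|_2\le C\|Vz\|_2\le C\|z\|_\infty$. Hence the last integral is $O(\|z\|_\infty^4)$. Now apply (1) with $u=u_0$. ∎

*Proof of Proposition 3.* If $d\le2$, take $h_N=|g|^2$ and use Proposition 1 with $\rho=4$ together with (5). From now on let $d\ge3$.

**Step 1: a decomposition.** Consider the half-open dyadic cubes of side at most one that meet $\mathcal X$. Call $Q$ a boundary cube if $\operatorname{dist}(Q,\partial\mathcal X)\le\ell_Q$. Let $\mathcal F$ consist of the cubes of side one and the children of boundary cubes. Write $Q'$ for the parent of $Q$, with the conventions $\pi_{Q'}=0$ and $B_{Q'}=\emptyset$ when $\ell_Q=1$. For $Q\in\mathcal F$ set
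$$\begin{aligned}D_Qq&=(\pi_Qq-\pi_{Q'}q)1_{Q\cap\mathcal X},&U_Q&=B_Q\cup B_{Q'}&&\text{if }Q\text{ is a boundary cube},\\D_Qq&=(q-\pi_{Q'}q)1_Q,&U_Q&=B_Q\cup B_{Q'}\cup Q&&\text{otherwise}.\end{aligned}$$
The cubes of $\mathcal F$ containing a given point of $\mathcal X$ form a finite chain, which ends at its first non-boundary cube. Hence $q=\sum_{Q\in\mathcal F}D_Qq$ by telescoping. Also $|D_Qq|\le C\ell_Q^s$ for $q\in\mathcal P$, so $\sum_Q|D_Qq|\le C$.

The set $U_Q$ has diameter at most $C\ell_Q$ and volume $\asymp\ell_Q^d$, and $\delta\asymp\ell_Q$ on it. These sets therefore have bounded overlap. Let $w_Q$ be the value of $w$ at the center of $B_Q$. By Lemma 4(b), $w\asymp w_Q$ on $U_Q$. Caccioppoli's inequality, Proposition 2 and Lemma 4(a),(b) give
$$\int_{Q\cap\mathcal X}|g|^2\le C\ell_Q^d\,w_Q.$$
The kernels of $\pi_Q$ and $\pi_{Q'}$, evaluated at points of $Q$, are bounded by $C\ell_Q^{-d}$. On a non-boundary cube we have $|g|^2\le Cw_Q$. Consequently $\int|g|^2D_Qq=\int h_Q\,q$ for a function $h_Q$ that does not depend on $q$, and
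$$|h_Q|\le Cw_Q1_{U_Q},\qquad\Big|\int h_Q\,q\Big|\le C\ell_Q^{s+d}w_Q\quad(q\in\mathcal P).$$

**Step 2: selection of cubes.** For large $N$, choose $\lambda>0$ so that $\phi_*=\min(\delta^s,\lambda w)$ has $\|\phi_*\|_2=N^{-1/2}$. Then $\int\phi_*w\le\mathcal B_N$. Define
$$h_N=\sum_{Q\in\mathcal F:\ \lambda w_Q\le\ell_Q^s}h_Q.$$
For a selected cube, $\phi_*\asymp\lambda w_Q$ on $U_Q$. Bounded overlap gives $|h_N|\le C\phi_*/\lambda$, and so
$$N^{-1/2}\|h_N\|_2\le C\lambda^{-1}\int\phi_*^2\le C\int\phi_*w.$$
For an omitted cube, $\phi_*\asymp\ell_Q^s$ on $U_Q$, so $|\int h_Q\,q|\le C\int_{U_Q}\phi_*w$. Summing over the omitted cubes bounds the bias by $C\int\phi_*w$. ∎

*Proof of Lemma 2.* Proposition 1 gives $\|V_ky\|_r\le C\|y\|_\infty$ and $\|V_ky\|_2\le C2^k\|y\|_2$. This settles $k=0$. For $k\ge1$ let $E_k=\{2^{k-1}<|g|\le2^k\}$, so that $|E_k|\le C2^{-rk}$. By (7),
$$T_k(y,y')=-\int_{E_k}\phi_y\,g\cdot V_ky'-\int_{E_k}\phi_{y'}\,g\cdot V_{k-1}y.$$
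By Hölder's inequality, both integrals are at most $C2^k|E_k|^{1-1/r}\|y\|_\infty\|y'\|_\infty$. They are also at most
$$C2^k|E_k|^{1/2-1/r}\|y\|_2\|y'\|_\infty\qquad\text{and}\qquad C2^{2k}|E_k|^{1/2}\|y\|_2\|y'\|_\infty$$
respectively. This proves both bounds on $T_k$.

For $T$, the case $i=1$ is Hölder's inequality. For $i=2$, put $F=\phi_{y_1}Vy_3$ and $v=\mathcal A_{q_0}^{-1}(-\operatorname{div}F)$. By symmetry of $\mathcal A_{q_0}$,
$$T(y_1,y_2,y_3)=\int v\,(\psi_{y_2}-\phi_{y_2})-\int\phi_{y_2}\,g\cdot\nabla v.$$
Proposition 1 gives $\|v\|_{r/2}+\|g\cdot\nabla v\|_{r/2}\le C\|F\|_r\le C\|y_1\|_\infty\|y_3\|_\infty$. The exponent conjugate to $r/2$ is $r/(r-2)$, so the bound follows. The case $i=3$ is the same. ∎

## C Proofs: Upper Bound

Condition on block $0$ and assume $\|z\|_\infty\le C2^{-\sigma j_0}$. Put $z_j=D_jz$. Then $z=\sum_{j\ge j_0}z_j$ and $\|z_j\|_\infty\le C2^{-\sigma j}$. Write $\hat z_j^i=z_j+\xi_j^i$. The noise terms $\xi_j^i$ are centered, and they are independent for different $i$.

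**Lemma 5.** *Let $2\le\rho<\infty$. Let $\Psi$ be a bilinear or trilinear form such that, for some slot $i$,*
$$|\Psi(y_1,y_2,\dots)|\le M\|y_i\|_\rho\prod_{l\ne i}\|y_l\|_\infty.$$
*Put $\xi^i_{j_i}$ in slot $i$, and either $z_{j_l}$ or $\xi^l_{j_l}$ in each other slot $l$. Then*
$$\mathbb E|\Psi|\le CMN^{-1/\rho}\prod_{l\ne i}\gamma_l,$$
*where $\gamma_l=2^{-\sigma j_l}$ in the first case and $\gamma_l=(2^{j_ld}/N)^{1/2}$ in the second.*

*Proof.* Let $t=\rho/(\rho-1)\in(1,2]$. By duality, $\Psi=\int y_i\cdot h$, where $h$ depends multilinearly on the other arguments and $\|h\|_t\le CM\prod_{l\ne i}\|y_l\|_\infty$.

Using rescaled orthonormal polynomials on the balls $B_Q$, write $D_jf$ as a finite sum $\sum_\alpha e_\alpha\int e_\alpha^*f$, where
$$\sum_\alpha|e_\alpha|\le C,\qquad\|e_\alpha\|_1\le C2^{-jd},\qquad\sum_\alpha|e_\alpha^*|\le C2^{jd},\qquad\|e_\alpha^*\|_1\le C.$$
By Schur's test, the adjoint $D_j^*$ is bounded on $L^t$ uniformly in $j$. The von Bahr–Esseen inequality [20] states that $\mathbb E|\sum Z_n|^t\le2\sum\mathbb E|Z_n|^t$ for independent centered variables. Apply it to the empirical means of $D_{j_i}^*h$ over block $i$, conditionally on the other blocks. This gives
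$$\mathbb E|\Psi|^t\le CN^{1-t}\,\mathbb E\|h\|_t^t.\tag{8}$$

Next we replace the remaining noise terms by bounded functions. Let $\alpha$ also index the two components, and write $\xi_j^l=\sum_\alpha Z_\alpha e_\alpha$. By Cauchy–Schwarz, $\|\sum c_\alpha e_\alpha^*\|_2^2\le C2^{jd}\sum c_\alpha^2$. Hence
$$\mathbb E\Big(\sum c_\alpha Z_\alpha\Big)^2\le C\,\frac{2^{jd}}N\sum c_\alpha^2.$$
Let $\eta_j^l=\sum_\alpha\omega^l_\alpha e_\alpha$ with independent uniform signs $\omega^l_\alpha$, so that $\|\eta_j^l\|_\infty\le C$. For every linear functional $\Phi$ on the span of the $e_\alpha$, the inequalities of Jensen and Khintchine give
$$\mathbb E|\Phi(\xi_j^l)|^t\le C\Big(\frac{2^{jd}}N\sum_\alpha\Phi(e_\alpha)^2\Big)^{t/2}\le C\Big(\frac{2^{jd}}N\Big)^{t/2}\mathbb E|\Phi(\eta_j^l)|^t.$$
Apply this to the components of $h(x)$, one noise slot at a time and conditionally on the others, and integrate over $x$. We obtain $\mathbb E\|h\|_t^t\le C(M\prod_{l\ne i}\gamma_l)^t$. Since $(t-1)/t=1/\rho$, (8) proves the lemma. ∎

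*Proof of Lemma 3.*

**Step 1: the quadratic term.** By Lemma 2,
$$\int q_0|Vz|^2=\sum_{k,j,j'}T_k(z_j,z_{j'}),\qquad|T_k(z_j,z_{j'})|\le C\beta_{kjj'}.$$
Expand $T_k(\hat z_j^1,\hat z_{j'}^2)-T_k(z_j,z_{j'})$ into three terms and apply Lemma 5 with $\rho=2$. When both slots contain noise, take $i$ to be the slot of higher level. The expected absolute error is at most $C\epsilon_{kjj'}$. The total error of $\hat I_2$ is therefore at most $C\sum\min(\beta_{kjj'},\epsilon_{kjj'})$.

Put $m=\min(j,j')$ and $n=|j-j'|$. Dropping subscripts, we have $\beta=2^{-(r-2)k-2\sigma m-\sigma n}$ and $\epsilon=\epsilon'+\epsilon''$, where
$$\epsilon'=2^{(2-r/2)k}N^{-1/2}2^{-\sigma m},\qquad\epsilon''=2^{(2-r/2)k}N^{-1}2^{md/2}.$$

For the first part,
$$\min(\beta,\epsilon')\le\beta^{1/3}(\epsilon')^{2/3}=N^{-1/3}\,2^{-2(r-3)k/3}\,2^{-4\sigma m/3}\,2^{-\sigma n/3}.$$
Since $r>3$, the sum over $k,n\ge0$ and $m\ge j_0$ is at most
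$$CN^{-1/3}2^{-4\sigma j_0/3}\le CN^{-1/3-\sigma/(2\sigma+d)}\le CN^{-\theta}.$$
The last inequality holds because
$$\frac13+\frac\sigma{2\sigma+d}-\theta=\frac{(d-4\sigma)(d+\sigma)}{3(2\sigma+d)(4\sigma+d)}\ge0.$$

For the second part, summing two geometric series gives
$$\sum_{m\in\mathbb Z}\min(U2^{-2\sigma m},W2^{md/2})\le CU^{1-\theta}W^\theta\qquad(U,W>0).$$
Hence
$$\sum_m\min(\beta,\epsilon'')\le CN^{-\theta}\,2^{-(r-2-\theta r/2)k}\,2^{-(1-\theta)\sigma n}.$$
This is summable in $k$ and $n$, because $\theta\le1/2$ and $r>3$.

**Step 2: the cubic term.** By Lemma 2, the omitted triples contribute at most
$$C\sum_{j_1+j_2+j_3>J}2^{-\sigma(j_1+j_2+j_3)}\le C(\log N)^2N^{-4\sigma/(3\sigma+d)}.$$
There are $O((\log N)^3)$ retained triples. Fix one, and let $j\le j'$ be its two lowest levels, so that $j+j'\le2J/3$. Its error is a sum of seven terms, each with noise in at least one slot.

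To each term apply Lemma 5 with $\rho=r/(r-2)\in(2,3)$, taking $i$ to be a noise slot of highest level. Put $\gamma(j)=(2^{jd}\log N/N)^{1/2}$. A slot without noise contributes at most $2^{-\sigma j_0}\le C\gamma(j_0)$. If there are two other noise slots, their levels are $j$ and $j'$. If there is one, its level is at most $j'$. In every case the term has expected absolute value at most
$$CN^{-1/3}\gamma(j)\gamma(j')\le C(\log N)\,N^{-4/3}2^{dJ/3}=C(\log N)\,N^{-4\sigma/(3\sigma+d)}.$$
The total error of $\hat I_3$ is at most $C(\log N)^4N^{-4\sigma/(3\sigma+d)}\le CN^{-\theta}$. ∎

*Proof of Theorem 1, upper bound.* Each of $K_{j_0}\hat\nu_p^0$ and $K_{j_0}\hat\nu_q^0$ has $O(N)$ coefficients. Each coefficient is an empirical mean of variables whose size and variance are at most $C2^{j_0d}$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ all of them deviate from their means by at most $C(2^{j_0d}\log N/N)^{1/2}\asymp2^{-\sigma j_0}$.

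On this event, the approximation bound for $K_{j_0}$ and the choice of the pilots give $\|z\|_\infty\le C2^{-\sigma j_0}$. Because of the clipping, the complement contributes $O(1/N)$ to the risk.

On the good event, condition on block $0$. By Proposition 3 and $|u_0|\le C$, the first two terms of the estimator approximate $L_{p,q}(u_0)$ with expected error at most $C(N^{-1/2}+\mathcal B_N)$. Lemma 3 covers the nonlinear terms. The remainder in Lemma 1 is at most $C(\log N/N)^{4\sigma/(2\sigma+d)}\le CN^{-\theta}$. Finally, $N^{-\theta}\le N^{-4s/(4s+d)}+N^{-1/2}$, and $N^{-1/2}\le C\mathcal B_N$ by (5). ∎

## D Proofs: Lower Bound

We use Le Cam's method in the following form [21, Chapter 2]. Suppose that $\mathcal S^2$ exceeds its value at a reference pair by at least $\Delta$ on a finite family of pairs. Suppose also that the uniform mixture of the sample laws of this family has bounded $\chi^2$ divergence from the reference sample law. Then $\mathcal R_N\ge c\Delta$.

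*Proof of Theorem 1, lower bound.*

**Step 1: two points.** Let $f$ be a fixed smooth function with bounded derivatives and $\int_{\mathcal X}f=0$, and let $u=(-\Delta)^{-1}f$. Let $\phi$ satisfy $\|\phi\|_{C^s}\le C$ and $\|\phi\|_2\le CN^{-1/2}$, and write $\bar\phi=\int_{\mathcal X}\phi$. For a small fixed $\varepsilon>0$, the densities
$$q=1,\qquad p=q+\varepsilon f,\qquad q'=1-\varepsilon(\phi-\bar\phi),\qquad p'=q'+\varepsilon f$$
belong to $\mathcal P$. The two sample laws satisfy $1+\chi^2\le(1+C/N)^{2N}\le C$. By (1),
$$\mathcal S^2(\nu_{p'},\nu_{q'})\ge L_{p',q'}(\varepsilon u)=\mathcal S^2(\nu_p,\nu_q)+\varepsilon^3\int(\phi-\bar\phi)|\nabla u|^2.$$
Therefore
$$\mathcal R_N\ge c\int(\phi-\bar\phi)|\nabla u|^2.\tag{9}$$
Take a nonzero $u\in C_c^\infty(\mathcal X)$, $f=-\Delta u$ and $\phi=N^{-1/2}|\nabla u|^2$. Since $|\nabla u|^2$ is not constant, (9) gives $\mathcal R_N\ge cN^{-1/2}$. For $d\le2$ this already proves $\mathcal R_N\ge c\mathcal B_N$.

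**Step 2: the boundary rate for $d\ge3$.** We cannot use $u=\tau$ in (9), because $f$ must have mean zero. We use two functions instead, each comparable to $\tau$ on part of the domain.

Fix distinct $\zeta_1,\zeta_2\in\partial\mathcal X$ and write $|\zeta_1-\zeta_2|=6R$. The sets $\mathcal X_i=\{x\in\mathcal X:|x-\zeta_i|\ge3R\}$ cover $\mathcal X$. Let $|x-\zeta_i|\ge2R$ and $y\in\mathcal X\cap B(\zeta_i,R)$. Lemma 4(c) gives $G(x,y)\le C\tau(x)$, and (F2) improves this to
$$G(x,y)\le C|y-\zeta_i|^\alpha\,\tau(x).$$
Choose a probability density $\chi_i\in C_c^\infty(\mathcal X)$ supported close enough to $\zeta_i$. Then $f_i=1-\chi_i$ has mean zero, and $u_i=(-\Delta)^{-1}f_i$ satisfies
$$u_i\le\tau\ \text{ on }\mathcal X,\qquad u_i\ge\tau/2\ \text{ on }\mathcal X\setminus B(\zeta_i,2R).$$

We claim that there is a constant $\eta\in(0,1/4)$ such that
$$\int_{B(x,(1-\eta)\delta(x))}|\nabla u_i|^2\ge c\,\delta(x)^d\,w(x)\qquad\text{for all }x\in\mathcal X_i.\tag{10}$$
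By Lemma 4(b), $u_i\ge c_1\tau(x)$ on a ball $B(x,c\delta(x))$ with $c\le1/2$. Let $\zeta$ be a boundary point nearest to $x$. The ball with center $\zeta+3\eta(x-\zeta)$ and radius $\eta\delta(x)$ lies in $B(x,(1-\eta)\delta(x))\cap B(\zeta,4\eta\delta(x))$. On this ball, (F2) and Lemma 4(a),(b) give
$$u_i\le\tau\le C\eta^\alpha\tau(x)\le c_1\tau(x)/2$$
for a small fixed $\eta$. Both small balls have volume $\asymp\delta(x)^d$, so Poincaré's inequality on $B(x,(1-\eta)\delta(x))$ proves (10).

Let $\phi_*$ be any function admissible in (4). Fix a nonnegative $\vartheta\in C_c^\infty(B(0,1))$ equal to one on $B(0,1-\eta)$, and define
$$\phi(y)=\int_{\mathcal X}\phi_*(x)\,\delta(x)^{-d}\,\vartheta\Big(\frac{y-x}{\delta(x)}\Big)\,dx.$$
The integrand vanishes unless $y\in\mathcal X$, $\delta(x)\asymp\delta(y)$ and $|x-y|\le C\delta(y)$. Schur's test therefore gives $\|\phi\|_2\le CN^{-1/2}$, and differentiation gives $|D^k\phi|\le C_k\delta^{s-k}$ in $\mathcal X$.

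These bounds imply $\|\phi\|_{C^s(\mathbb R^d)}\le C$. Indeed, $\phi$ vanishes outside $\mathcal X$ and its derivatives of order less than $s$ tend to zero at the boundary. For the Hölder seminorm at points $y,y'$, use the bound with $k=\lceil s\rceil$ when one point, say $y$, lies in $\mathcal X$ and $|y-y'|\le\delta(y)/2$. Otherwise use the bound with $k=\lceil s\rceil-1$.

By Fubini's theorem and (10), $\int\phi|\nabla u_i|^2\ge c\int_{\mathcal X_i}\phi_*w$. Since $\bar\phi\le CN^{-1/2}$, (9) yields
$$\mathcal R_N\ge c\int_{\mathcal X_i}\phi_*w-CN^{-1/2},\qquad i=1,2.$$
Add the two inequalities, take the supremum over $\phi_*$, and use $N^{-1/2}\le C\mathcal R_N$ from Step 1. This gives $\mathcal R_N\ge c\mathcal B_N$.

**Step 3: the interior rate.** We adapt the random bump construction of [7, 8]. Fix a closed cube $Q\subset\mathcal X$ and $u\in C_c^\infty(\mathcal X)$ with $u(x)=x_1$ on $Q$. Let $f=-\Delta u$, which vanishes on $Q$. The reference pair is $q=1$, $p=1+\varepsilon f$.

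Divide $Q$ into cubes $y_i+[0,\ell)^d$ with $\ell\asymp N^{-2/(4s+d)}$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$. For signs $\omega_i$, set
$$v_\omega(x)=\varepsilon\ell^{s+1}\sum_i\omega_i\,\varphi\Big(\frac{x-y_i}\ell\Big),\qquad\phi_\omega=\partial_1v_\omega,\qquad q_\omega=q+\phi_\omega,\qquad p_\omega=p+\phi_\omega.$$
For a small fixed $\varepsilon$, all these densities lie in $\mathcal P$. We have $\int\phi_\omega|\nabla u|^2=\int\phi_\omega=0$, so for real $t$,
$$L_{p_\omega,q_\omega}\big(\varepsilon(u-tv_\omega)\big)=\mathcal S^2(\nu_p,\nu_q)+\varepsilon^2\Big(2t\int\phi_\omega^2-t^2\int q_\omega|\nabla v_\omega|^2\Big).$$
Both integrals are $\asymp\ell^{2s}$, uniformly in $\omega$. A small fixed $t>0$ and (1) give $\mathcal S^2(\nu_{p_\omega},\nu_{q_\omega})\ge\mathcal S^2(\nu_p,\nu_q)+c\ell^{2s}$.

Both reference densities equal one on $Q$. There are $O(\ell^{-d})$ bumps, each of squared $L^2$ norm $O(\ell^{2s+d})$. Using $\cosh x\le e^{x^2/2}$, the uniform mixture satisfies
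$$1+\chi^2=\mathbb E_{\omega,\omega'}\Big(1+\int\phi_\omega\phi_{\omega'}\Big)^{2N}\le\exp\big(CN^2\ell^{4s+d}\big)\le C.$$
Thus $\mathcal R_N\ge cN^{-4s/(4s+d)}$, which completes the proof. ∎

With $s=0$, Step 3 produces densities with values in $[a,b]$ and a separation of constant order. This proves the last claim of Remark 1.

## E Proofs: Rates on Particular Domains

*Proof of Corollary 1.*

1) For $d\ge3$, Proposition 2 with $q=f=1$ and Hardy's inequality show that $w\in L^2$ if and only if $\nabla\tau\in L^4$. Both conditions hold for $d\le2$ and for $C^1$ domains, by (3). On a convex domain, comparison with a slab gives $\tau\le C\delta$, so $w$ is bounded. The claims now follow from Theorem 1 and (5).

2) By (3) and Hardy's inequality, $w\in L^{3/2}$. Since $\tau$ is bounded, $\delta\le CM^{-1/2}$ on $\{w>M\}$. Hence, for every $M>0$,
$$\mathcal B_N\le N^{-1/2}\|w1_{\{w\le M\}}\|_2+\int_{\{w>M\}}\delta^sw\le C\big(N^{-1/2}M^{1/4}+M^{-(s+1)/2}\big).$$
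Take $M=N^{2/(2s+3)}$.

3) As a cap of the sphere $S^2$ grows from a hemisphere to the punctured sphere, its first Dirichlet eigenvalue decreases continuously from $2$ to $0$. Let $\Sigma$ be the open cap centered at $e_3$ with eigenvalue $\kappa(\kappa+1)$. Let $\Theta$ be its positive eigenfunction with maximum one. Define
$$\mathcal D=\{x\in\mathbb R^3:0<|x|<1,\ x/|x|\in\Sigma\},\qquad\mathcal X=\mathcal D\times(0,1)^{d-3},$$
and write points of $\mathcal X$ as $(x,t)$. The set $\mathcal D$ is a ball minus a convex cone, and it is star-shaped with respect to any ball it contains in the opposite cone. So $\mathcal X$ is star-shaped with respect to a ball, and is therefore Lipschitz. Scaling to unit volume changes $\mathcal B_N$ only by constant factors.

The function $h(x)=|x|^\kappa\Theta(x/|x|)$ is harmonic in $\mathcal D$. It satisfies $|\nabla h|\ge c$, by Hopf's lemma for $\Theta$ and because $\kappa<1$. Hence $-\Delta(2h-h^2)=2|\nabla h|^2\ge c$. Comparing with this function, with $1-|x|^2$ and with $t_i(1-t_i)$, we get
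$$\tau(x,t)\le C\min\big\{h(x),\ 1-|x|,\ \min_it_i,\ \min_i(1-t_i)\big\}.$$
Also, $h(x)$ is at most $C|x|^{\kappa-1}$ times the distance from $x$ to the removed cone. Therefore
$$w\le C|x|^{2\kappa-2}\quad\text{and}\quad\delta\le|x|\qquad\text{on }\mathcal X.\tag{11}$$

For the reverse bound, let $\tau_{\mathcal D}$ be the torsion function of $\mathcal D$. Hopf's lemma gives $\tau_{\mathcal D}\ge ch$ on $\mathcal D\cap\{|x|=1/2\}$, and the maximum principle extends this to $|x|<1/2$. The function $\tau_{\mathcal D}(x)\prod_i\sin\pi t_i$ vanishes on $\partial\mathcal X$ and has bounded Laplacian, so it is at most $C\tau$. Thus $\delta\asymp|x|$ and $w\asymp|x|^{2\kappa-2}$ on
$$U=\{x_3>|x|/2,\ |x|<1/2\}\times[1/4,3/4]^{d-3}.$$

Let $\rho=N^{-1/(2s+3)}$ and $W=|x|^{2\kappa-2}1_{U\cap\{|x|>\rho\}}$. Then $\|W\|_2\asymp\rho^{2\kappa-1/2}$ if $\kappa<1/4$, and $\|W\|_2\asymp\sqrt{\log N}$ if $\kappa=1/4$. In both cases
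$$N^{-1/2}W/\|W\|_2\le CN^{-1/2}\rho^{-3/2}=C\rho^s.$$
A small constant multiple of this function is therefore admissible in (4), and $\mathcal B_N\ge cN^{-1/2}\|W\|_2$. Conversely, splitting the integral in (4) at $|x|=\rho$ and using (11) gives
$$\mathcal B_N\le C\rho^{s+1+2\kappa}+CN^{-1/2}\|W\|_2.$$
Since $\rho^{s+1+2\kappa}=N^{-1/2}\rho^{2\kappa-1/2}$, we conclude that $\mathcal B_N\asymp N^{-1/2}\|W\|_2$. Theorem 1 gives the stated rates. ∎
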